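# On-Line Price Discrimination from Profits Alone: The Dimension-Free Regret Exponent Is 4/5

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A firm can separate its customers by posting a price for each of $n$ delivery dates. We ask how fast such a schedule can be learned when the firm sees only its total profit in each period. Customers buy at most once, maximize value minus price, and have valuations in $[0,1]$. The population may change arbitrarily but does not react to earlier prices. For every fixed $n\ge2$ we give an algorithm with regret $O(S^{1/5}T^{4/5}\log^{n+2}T)$ over $T$ periods, against the best sequence of schedules with at most $S$ phases ($T$ and $S$ are known). A search over a grid of schedules only gives the exponent $(n+1)/(n+2)$. We also prove that, for large $T/S$, every algorithm has worst-case regret $\Omega(S^{1-\alpha_n}T^{\alpha_n})$, where $\alpha_n=(4n+4)/(5n+7)$. Up to logarithmic factors, $4/5$ is therefore the smallest exponent that is valid for all $n$. The constants depend on $n$, and the exact exponent for a given $n$ remains open.

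*Keywords and Phrases:* dynamic pricing, price discrimination, on-line learning, aggregate feedback, minimax regret

## 1. Introduction

Some buyers of a news item want it at once, while others will wait in return for a discount. A schedule of prices for different delivery dates lets these customers sort themselves. The firm rarely knows which schedule is best, however, and the answer changes as the news ages.

Van Bragt, Somefun, Kutschinski and La Poutré [4] proposed to adjust such a schedule using only the profit of each trading period, so that no data on individual customers are needed. They proved that their derivative follower converges for a single variable and a static unimodal profit function. For complete schedules and changing demand their evidence is experimental. They also found that more than three price steps brought no gain, because the updates became too slow [4, footnote 2]. This raises a basic question. Can profits alone guide a firm to the best schedule under changing demand, and does learning have to slow down without limit as prices are added?

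For a single price, the optimal regret over $T$ periods is $T^{2/3}$ up to logarithms [11]. For several prices, revenue observations suffice for fast learning under concavity and smoothness assumptions [10, 14]. A population of a few customer classes already violates these assumptions. Without them, the best guarantee we know of comes from running a bandit algorithm [2] on a grid of schedules, as is done for other menus in [3]. This gives the exponent $(n+1)/(n+2)$, which tends to 1.

The closest earlier result is due to Castiglioni, Lunghi and Marchesi [6]. They learn a fixed $n$-dimensional distribution function from one-bit queries. This gives regret $T^{3/4}\log^{O(n)}T$ in stationary markets where the learner sees whether all posted prices are accepted. In our setting, the share of customers who choose a given date is, ties aside, also a distribution function. But the firm does not see these shares. It sees one price-weighted sum of $n$ of them, each in its own coordinate system.

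We show that this sum is enough. For any fixed number of prices, and with no assumption on the shape or stability of demand, regret $T^{4/5}$ is attainable up to logarithms. This improves on the grid for every $n\ge4$. We also show that no smaller exponent works for all $n$. The exponent $3/4$ of [6] is unattainable from profits alone once $n\ge6$, even when the populations are independent and identically distributed over time.

The main technical contribution is an estimator that measures the profit of all schedules at once. It combines observations along rays, on which all prices are scaled by a common factor. A covering argument decides how far each ray should be followed. Several ingredients have earlier sources. Integration along rays is used in nonlinear pricing by Armstrong [1], and dyadic decompositions are central to [6]. Optimistic kernel estimates that depend on the learner's current distribution come from bandit convex optimization [5].

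Section 2 presents the model and the algorithm. Section 3 states the regret bounds, and Section 4 concludes. Constructions and proofs are in the appendices.

## 2. The Dynamic Pricing Model

### 2.1 The seller

There are $n\ge2$ delivery dates and $T\ge2$ trading periods. Marginal costs are zero. In period $t$ the seller posts a schedule $p^t\in[0,\infty)^n$, earns a profit $R_t(p^t)$, and observes only $Y_t=R_t(p^t)$. The regret is

$$\operatorname{Reg}(T,S)=\sup_{q^1,\dots,q^T}\sum_{t=1}^T R_t(q^t)-\mathbb E\sum_{t=1}^T R_t(p^t).$$

The supremum is over sequences of schedules that are constant on each of at most $S$ consecutive time intervals, called phases. The case $S=1$ gives the usual regret.

Throughout, $C$ and $c$ denote positive constants that depend only on $n$ and may change from line to line. We write $\|\cdot\|$ for the maximum norm and $|Z|$ for the volume of a set $Z$.

### 2.2 The customers

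A customer has a type $v\in V=[0,1]^n$, where $v_i$ is the value of delivery at date $i$. Option $0$ is not buying, and we put $x_0=0$ for every $x\in\mathbb R^n$. At prices $x$, the customer chooses an $i\in\{0,\dots,n\}$ that maximizes $v_i-x_i$. Ties go to the higher price. We denote the payment by $r(v,x)$.

The population in period $t$ is a probability measure $\mu_t$ on $V$, and

$$R_t(p)=\int r(v,p)\,d\mu_t(v).$$

The sequence $\mu_1,\dots,\mu_T$ is arbitrary and unknown, but fixed in advance. Mass on the type $v=0$ represents absent or uninterested customers, so the size of the market may vary.

Negative prices are useful in the analysis, although they are never posted. Let $m(x)=\max(0,-x_1,\dots,-x_n)$ and $x^+=x+m(x)(1,\dots,1)$. Then

$$r(v,x)=r(v,x^+)-m(x)\qquad(v\in V).\tag{2.1}$$

Indeed, the shift preserves all comparisons between dates. If $m(x)>0$, some date is free at $x^+$, so the option of not buying does not affect the payment.

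### 2.3 The ray-probing (RP) algorithm

**Drawbacks of black-box search.** A general Lipschitz function can hide a peak of height $\delta$ in any of about $\delta^{-n}$ cells. This forces the exponent $(n+1)/(n+2)$ [12]. To do better, an algorithm must use the fact that profits come from customers who maximize utility. We use this fact in two ways.

**Two properties of profit functions.** Let $r_\epsilon(v,p)$ be the highest price among the options whose utility is within $\epsilon$ of the best.

**Lemma 1** *For every $p\in[0,1]^n$ and $\epsilon>0$ there is a schedule $N_\epsilon(p)\in[0,\infty)^n$ such that $r(v,N_\epsilon(p))\ge r_\epsilon(v,p)-2n\epsilon$ for all $v\in V$.*

The idea is standard (see, e.g., [3, 7]). Giving larger discounts on more expensive options resolves near-ties in the seller's favor.

For the second property, put

$$u(x)=\max(0,x_1,\dots,x_n),\qquad \partial_0=-(\partial_1+\dots+\partial_n),\qquad D=(-1)^n\partial_0\partial_1\cdots\partial_n .$$

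**Lemma 2** *For every smooth, compactly supported $\chi:\mathbb R^n\to\mathbb R$ and every $v\in\mathbb R^n$,*

$$\int u(v-x)D\chi(x)\,dx=\chi(v),\qquad \int r(v,x)D\chi(x)\,dx=v\cdot\nabla\chi(v)-\chi(v).$$

The first identity is a form of the known fact that expected maxima determine a distribution [8, 13]. The second tells us what profits can measure. To count the customers in a small region, one solves $v\cdot\nabla\chi-\chi=\psi$ for a bump function $\psi$ on that region. This is an ordinary differential equation along each ray from the origin.

**Description of the RP algorithm.** Let $\delta=2^{-\Lambda}$ for an integer $\Lambda\ge1$, and let $\mathcal G=\{0,\delta,\dots,1\}^n$. The algorithm maintains a probability distribution on $\mathcal G$. Its estimates are supplied by the following key lemma.

**Lemma 3** *For every distribution $P$ on $\mathcal G$ there are smooth functions $K_p$, $p\in\mathcal G$, supported in $[-27,27]^n$, with the following properties. Put*

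$$\tilde r(v,p)=\max_k p_k-\int K_p(x)\,r(v,x)\,dx .$$

*Then:*

*(i) $\tilde r(v,p)\ge r_{2\delta}(v,p)$ for all $v\in V$ and $p\in\mathcal G$;*

*(ii) $\sum_pP(p)\,\tilde r(v,p)\le\sum_pP(p)\,r_{4\delta}(v,p)+C\delta\Lambda^{n+1}$ for all $v\in V$;*

*(iii) $\int\max_p|K_p(x)|\,dx\le B$, where $B=C\Lambda^{n+1}/\delta\ge1$.*

So no schedule is underestimated, and the schedules currently in use are on average only slightly overestimated. By (iii), one random observation serves all schedules, and the power of $\delta$ does not depend on $n$.

The intuition is that following a ray further reduces the bias but increases the noise. A ray needs to be followed far only if much of $P$ lies near it. Since $P$ has total mass one, few rays need this treatment. The kernels are defined in Appendix 1, and Lemmas 1–3 are proved in Appendix 3.

**Algorithm 1** (RP). Let $\delta$ be the largest power of 2 that is at most $\frac12(S/T)^{1/5}$. Let $\eta=\delta^3/(28B)$, and let $P_1$ be uniform on $\mathcal G$. In period $t$:

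1. Form the kernels $K_p$ for $P_t$. Let $Q_t$ be $B^{-1}\max_p|K_p|$ plus the constant that makes it a probability density on $[-27,27]^n$.
2. With probability $1-\delta$, draw $p'\sim P_t$, post $N_{4\delta}(p')$, and set $\hat R_t(p)=\max_kp_k$ for all $p\in\mathcal G$.
3. Otherwise draw $x\sim Q_t$, post $x^+$, and set
$$\hat R_t(p)=\max_kp_k-\frac{K_p(x)}{\delta\,Q_t(x)}\,\bigl(Y_t-m(x)\bigr).$$
4. Apply the fixed-share update [9]:
$$P_{t+1}(p)=\Bigl(1-\frac1T\Bigr)\frac{P_t(p)e^{\eta\hat R_t(p)}}{\sum_qP_t(q)e^{\eta\hat R_t(q)}}+\frac1{T\,\#\mathcal G}.$$

## 3. Results

**Theorem 1** *Let $n\ge2$, $T\ge2$ and $1\le S\le T$. For every sequence of populations on $[0,1]^n$ fixed in advance, the RP algorithm with inputs $T$ and $S$ satisfies*

$$\operatorname{Reg}(T,S)\le C\,S^{1/5}T^{4/5}(\log T)^{n+2}.$$

*The same holds if $Y_t$ is any $[0,1]$-valued observation whose mean, given the past and the seller's current random choices, is $R_t(p^t)$.*

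The exponent can be read off from Lemma 3. Ignoring logarithms, the estimates have size $\delta^{-2}$ with probability $\delta$, and hence variance $\delta^{-3}$. Accuracy $\delta$ then takes $\delta^{-5}$ periods.

**Theorem 2** *Let $n\ge2$ and*

$$\alpha_n=\frac{4n+4}{5n+7}=\frac45-\frac{8}{25n+35}.$$

*Suppose that $T/S$ exceeds a constant depending only on $n$. For every algorithm that observes only profits, there is a sequence of populations for which*

$$\operatorname{Reg}(T,S)\ge c\,S^{1-\alpha_n}T^{\alpha_n}.$$

*All valuations in these populations are non-increasing in the delivery date. For $S=1$ the bound holds in expectation for independent, identically distributed populations.*

The markets behind this result have a continuum of customers. Their valuations cluster around two hidden decay profiles, which lie within distance $w$ of linear decay and on opposite sides of it. The first-order effects of the two clusters on the profit cancel. What remains has size $w^2$ and is visible essentially only at unprofitable schedules. Locating the clusters therefore costs about $w^{-4}$ in regret. A seller who does not locate them misses a narrow peak, whose height is almost $w$ when $n$ is large. Balancing $w^{-4}$ against $Tw$ gives $T^{4/5}$.

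Since $\alpha_n\to4/5$, the two theorems have the following consequence.

**Corollary 1** *Consider the exponents $\alpha$ such that, for every fixed $n\ge2$, some algorithm observing only profits guarantees $\operatorname{Reg}(T,1)=O(T^\alpha)$. Their infimum is $4/5$.*

Theorem 1 also covers the gradually moving profit peak studied in [4].

**Corollary 2** *Let $\sigma\in(0,\frac12]$ be known and let $T\ge\sigma^{-5/6}$. Suppose that consecutive populations can be coupled so that no valuation moves by more than $\sigma$. Then a periodically restarted RP algorithm loses at most $C\sigma^{1/6}\log^{n+2}(1/\sigma)$ per period, on average and in expectation, relative to the best schedule for each separate period.*

Three further points are relevant to applications.

- *One bit per period.* Theorem 1 still holds if the seller learns only whether the profit exceeded an independent threshold, uniform on $[0,1]$.
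- *Decreasing schedules.* If all valuations are non-increasing in the date, replacing each $p_j$ by $\min_{1\le i\le j}p_i$ changes no payment. The seller can then restrict itself to non-increasing schedules.
- *Other products.* Theorem 1 does not use the order of the dates. The options may also be quality levels, quantities or separately priced bundles.

## 4. Conclusions

Total profit carries enough information to track the globally best price schedule, for any bounded valuations and any demand sequence fixed in advance. Adding prices never pushes the regret exponent above $4/5$, and the exponent approaches $4/5$ as the number of prices grows.

These results concern rates for fixed $n$. The RP algorithm stores a weight for every grid point and its constants grow rapidly with $n$, so it is not a practical replacement for a derivative follower. For a given $n$, the exact exponent lies between $\alpha_n$ and $\min\{4/5,(n+1)/(n+2)\}$ and remains to be determined.

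## APPENDICES

## 1. Technical description of the RP algorithm

We first split the payment function into a small number of bumps.

**Lemma 4** *There is a family of at most $C\Lambda^n$ pieces. Each piece consists of a function $g:[0,1]^n\to[0,1]$, a smooth function $\phi:\mathbb R^n\to[0,1]$, a scale $h\in\{\delta,2\delta,\dots,\frac12\}$, two distinct options $i,j$, and a parallelepiped $Z=-Z$, such that:*

*(a) $\operatorname{supp}\phi\subset Z$ and $[-h,h]^n\subset Z\subset[-26,26]^n$;*

*(b) $|D\phi|\le C/(h|Z|)$;*

*(c) $|x_i-x_j|\le13h$ on $Z$, and $g(p)\le\max(p_i-p_j,0)$.*

*Moreover, for all $v,p\in[0,1]^n$,*

$$r_{2\delta}(v,p)\le\max_kp_k-\sum_{\rm pieces}g(p)\phi(v-p)\le r_{4\delta}(v,p).\tag{A.1}$$

Fix a piece and a distribution $P$ on $\mathcal G$. Put $\psi_p(x)=g(p)\phi(x-p)$. For $L\in\{h,2h,4h,\dots,1\}$ define a tube and its weight by

$$U(p,L)=\bigcup_{0\le s\le L}e^{-s}(p+Z),\qquad \pi(p,L)=P\{p':U(p',L)\cap U(p,L)\ne\emptyset\}.$$

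Let $L(p)$ be the smallest such $L$ with $\pi(p,L)\le\delta L/h$. Put $L(p)=\infty$ if there is none. Define

$$\chi_p(x)=\begin{cases}0&\text{if }L(p)=h,\\[2pt] -\displaystyle\int_0^L(1-s/L)\,e^{-s}\psi_p(e^sx)\,ds&\text{if }h<L(p)=L\le1,\\[6pt] -\displaystyle\int_0^\Lambda e^{-s}\psi_p(e^sx)\,ds&\text{if }L(p)=\infty.\end{cases}$$

The kernels of Lemma 3 are $K_p=\sum_{\rm pieces}D\chi_p$. They are smooth and, by (a), supported in $[-27,27]^n$.

## 2. Description and analysis of the hard markets

Let $w$ and $\ell$ be positive, with $w$ and $\ell/w$ sufficiently small in terms of $n$. Put $\bar a_k=(n+1-k)/n$. A *profile* is a vector $a\in\mathbb R^n$ with $a_1=1$ and $\|a-\bar a\|\le w$. Its entries are positive and decreasing. All customers will have types $sa$, with $a$ a profile and $s\in[0,1]$.

Fix $p\in[0,\infty)^n$ and put $a_{n+1}=p_{n+1}=0$. Let $\theta_k(a,p)\ge0$ be the slope, on $[a_{k+1},a_k]$, of the lower convex envelope of the points $(a_i,p_i)$, $1\le i\le n+1$. Type $sa$ moves along this envelope for as long as the slope is at most $s$. Its payment is therefore $\sum_k(a_k-a_{k+1})\theta_k\mathbf 1\{\theta_k\le s\}$. If $s$ is random with $\theta\Pr(s\ge\theta)=f(\theta)$, the profit is

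$$\Pi(a,p)=\sum_{k=1}^n(a_k-a_{k+1})\,f(\theta_k(a,p)).\tag{A.2}$$

As in lower bounds for a single price [11], we start from a flat revenue curve and later add a peak. Let

$$16f(\theta)=\begin{cases}1-(1-4\theta)^4&0\le\theta\le\frac14,\\ 1&\frac14\le\theta\le\frac12,\\ (1-(4\theta-2)^4)^3&\frac12\le\theta\le\frac34,\\ 0&\theta\ge\frac34.\end{cases}$$

The ratio $f(\theta)/\theta$ decreases continuously from 1 to 0, so it defines a random level $s$. The density of $s$ is at least $\frac14$ on $[\frac14,\frac12]$. The function $f$ is twice continuously differentiable. With $d(\theta)=\min\{\operatorname{dist}(\theta,[\frac14,\frac12]),\frac14\}$ we have

$$\tfrac1{16}-f\ge16d^4,\qquad |f''|\le Cd^2.\tag{A.3}$$

The *reference population* $\nu_0$ is the law of $s\bar a$. Its profit is $\Pi_0(p)=\Pi(\bar a,p)$. We write $\gamma(p)=\frac1{16}-\Pi_0(p)\ge0$.

The *background population* $\nu_b$ will supply noise. It is defined like $\nu_0$, with $f$ replaced by $\min(\theta,\frac14)\mathbf 1\{\theta\le1\}$. By (A.2), its profit $\Pi_b$ satisfies

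$$\Pi_b\le\tfrac14,\qquad \Pi_b(p)\ge\frac{\theta_k(\bar a,p)}{4n}\quad\text{whenever }\theta_k(\bar a,p)\le1.\tag{A.4}$$

**Lemma 5** *If $y_1=0$ and $\|y\|\le w$, then for every schedule $p$,*

$$\bigl|\tfrac12\Pi(\bar a+y,p)+\tfrac12\Pi(\bar a-y,p)-\Pi_0(p)\bigr|\le Cw^2\bigl(\sqrt{\gamma(p)}+w^2\bigr)\Pi_b(p).$$

Let $\mathcal Z$ be the set of $z\in\ell\mathbb Z^n$ with $0.3\le z_1\le0.45$ and $\|z/z_1-\bar a\|\le w/2$. It has $M\ge c\,w^{n-1}\ell^{-n}$ elements. The cubes $\mathcal C_z=z+[-\ell/8,\ell/8]^n$ are disjoint.

**Lemma 6** *There is a constant $\kappa>0$, depending only on $n$, with the following property. For each $z\in\mathcal Z$ there is a population $\nu_z$, with non-increasing valuations, whose profit $\Pi_z$ satisfies:*

*(a) $\Pi_z(z)\ge\frac1{16}+\kappa\ell/4$, while $\Pi_b(z)=\frac14$;*

*(b) $\Pi_z\le\frac1{16}$ outside $\mathcal C_z$;*

*(c) $|\Pi_z-\Pi_0|\le C\bigl(w^2\sqrt\gamma+w^4+\ell\,\mathbf 1_{\mathcal C_z}\bigr)\Pi_b$ at every schedule.*

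## 3. Proofs

**Proof of Lemma 1.** Give the options ranks $0,\dots,n$ in order of non-decreasing price, with option $0$ first. Put $x_i=p_i-2\epsilon\operatorname{rank}(i)$. Let $i$ attain $r_\epsilon(v,p)$. At prices $x$, option $i$ is strictly better than every option of lower rank. Hence $r(v,x)\ge p_i-2n\epsilon$. Take $N_\epsilon(p)=x^+$ and use (2.1). QED

**Proof of Lemma 2.** Let $\varphi=(-1)^n\partial_1\cdots\partial_n\chi$. Then $\int\varphi=0$ and $\int_{x\ge v}\varphi=\chi(v)$. The function $x\mapsto u(v-x)$ is Lipschitz, and applying $\partial_0$ to it gives $1-\mathbf 1\{x\ge v\}$ almost everywhere. Integration by parts yields

$$\int u(v-x)\,\partial_0\varphi(x)\,dx=-\int(1-\mathbf 1\{x\ge v\})\,\varphi(x)\,dx=\chi(v).$$

Whenever the best option is unique, $r(v,x)=v\cdot(\nabla u)(v-x)-u(v-x)$. So the second identity follows by applying $v\cdot\nabla_v-1$ to the first. QED

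**Proof of Lemma 4.** Let $J$ range over the proper subsets of $\{0,\dots,n\}$ that contain $0$, and let $I$ be the complement of $J$. Put

$$g_J(p)=\max\Bigl(0,\ \min_{i\in I}p_i-\max_{j\in J}p_j\Bigr),\qquad\Gamma_J(x)=\max_{j\in J}x_j-\max_{i\in I}x_i .$$

For $0\le s<\max_kp_k$ and $J=\{j:p_j\le s\}$, we have $r_\epsilon(v,p)\le s$ exactly when $\Gamma_J(v-p)>\epsilon$. Integrating over $s$ gives

$$\max_kp_k-r_\epsilon(v,p)=\sum_Jg_J(p)\,\mathbf 1\{\Gamma_J(v-p)>\epsilon\}.\tag{A.5}$$

Fix $J$ and write $\Gamma=\Gamma_J$. The functions below can be viewed as functions of $(x_0,\dots,x_n)$ that do not change when a constant is added to every coordinate. On such functions, $\partial_0$ is the partial derivative with respect to $x_0$.

Let $\zeta_0,\dots,\zeta_n$ be independent, with a fixed smooth density supported in $(0,1)$. Put $G_h(x)=\Pr(\Gamma(x+h\zeta)>3h)$. Then

$$\mathbf 1\{\Gamma>4h\}\le G_h\le\mathbf 1\{\Gamma>2h\}.\tag{A.6}$$

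Thus $G_h-G_{2h}$ is nonnegative and supported in $\{2h\le\Gamma\le8h\}$. Also $G_1=0$ on $[-1,1]^n$.

For $i\in I$ and $j\in J$, let $A_{ij}(x)$ be the probability that $i$ and $j$ maximize $x_k+h\zeta_k$ over $I$ and over $J$, respectively. These probabilities sum to one. Put $F=(G_h-G_{2h})A_{ij}$. The functions $G_h$, $G_{2h}$ and $A_{ij}$ are indicators smoothed at scale $h$ or $2h$. Hence the derivatives of $F$ of order $m\le n+1$ are bounded by $Ch^{-m}$.

On the support of $F$ we have $h\le x_j-x_i\le9h$, and $x_k\le x_j+h$ for all $k$. Suppose that $|x_j-x_k|\ge12h$ at such a point. Then $x_k\le x_j-12h\le x_i-3h$. Even after a perturbation of size $2h$, option $k$ is beaten by both $i$ and $j$. So $F$ is independent of $x_k$ in a neighborhood of this point.

Choose a smooth even function $\beta$, non-increasing on $[0,\infty)$, that equals 1 on $[-12,12]$ and vanishes outside $[-13,13]$. Put $\beta_h(y)=\beta(y/h)$, and put $\beta_H(y)=\beta(y/H)-\beta(2y/H)$ for $H=2h,4h,\dots,1$. These functions are nonnegative and sum to one on $[-2,2]$. For $H>h$, the support of $\beta_H$ lies in $\{|y|\ge12h\}$.

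A piece is a choice of $J$, a dyadic $h\in[\delta,\frac12]$, options $i\in I$ and $j\in J$, and a dyadic $h_k\in[h,1]$ for each $k\ne i,j$. There are at most $C\Lambda^n$ choices. With $h_i=h$, set

$$g=g_J,\qquad\phi=F\prod_{k\ne i,j}\beta_{h_k}(x_j-x_k),\qquad Z=\{x\in\mathbb R^n:|x_j-x_k|\le13h_k\text{ for all }k\ne j\}.$$

For fixed $J$ the functions $\phi$ sum to $G_\delta$ on $[-1,1]^n$. So (A.1) follows from (A.5) and (A.6). Properties (a) and (c) hold by construction.

For (b), apply the product rule at a point of $\operatorname{supp}\phi$. Each of $\partial_i$, $\partial_j$, and the $\partial_k$ with $h_k=h$ costs a factor of at most $C/h$. If $h_k>h$, then $\partial_k$ acts only on $\beta_{h_k}(x_j-x_k)$ and costs $C/h_k$. Thus $|D\phi|\le Ch^{-2}\prod_{k\ne i,j}h_k^{-1}$. Since $|Z|=26^nh\prod_{k\ne i,j}h_k$, this is (b). QED

**Proof of Lemma 3.** Fix a piece and use the notation of Appendix 1.

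*Crossing a bump.* For every $x$ and $p$,

$$g(p)\cdot\bigl|\{s\in[0,1]:e^sx\in p+Z\}\bigr|\le52h.\tag{A.7}$$

This is clear if $g(p)\le26h$. Otherwise $\Delta=p_i-p_j\ge g(p)>26h$, by Lemma 4(c). The condition $|e^s(x_i-x_j)-\Delta|\le13h$ then confines $s$ to an interval of length at most $\log\frac{\Delta+13h}{\Delta-13h}\le52h/\Delta$.

*The bias.* Let $b_p=\psi_p-(x\cdot\nabla\chi_p-\chi_p)$. Note that

$$(x\cdot\nabla-1)\bigl[e^{-s}\psi_p(e^sx)\bigr]=\frac{d}{ds}\bigl[e^{-s}\psi_p(e^sx)\bigr].$$

In the three cases of the definition of $\chi_p$, it follows that $b_p(x)$ equals, respectively,

$$\psi_p(x),\qquad\frac1L\int_0^Le^{-s}\psi_p(e^sx)\,ds,\qquad e^{-\Lambda}\psi_p(e^\Lambda x).$$

So $b_p\ge0$. If $L(p)=\infty$, then $b_p\le\delta$. If $L(p)=L$ is finite, then $b_p\le(52h/L)\mathbf 1_{U(p,L)}$. This is immediate for $L=h$ and follows from (A.7) otherwise.

Fix $v$ and a finite $L$. Consider the points $p$ with $L(p)=L$ and $v\in U(p,L)$. Their tubes all meet at $v$. If $p^*$ is one of them, their total probability is at most $\pi(p^*,L)\le\delta L/h$. There are at most $\Lambda+1$ values of $L$, so

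$$\sum_pP(p)\,b_p(v)\le C\Lambda\delta.\tag{A.8}$$

*The volume of the tubes.* Let $\Omega_L$ be the union of the tubes $U(p,L)$ with $\pi(p,L)>\delta L/(2h)$. We claim that

$$|\Omega_L|\le C|Z|/\delta.\tag{A.9}$$

Put $U^*(p')=\{\tau p':|\tau-1|\le2L\}+5Z$. The segment in this definition is covered by at most $5L/h$ translates of $[-h,h]^n\subset Z$. Hence $|U^*(p')|\le5\cdot6^n(L/h)|Z|$.

Suppose that $U(p',L)$ meets $U(p,L)$. Then $p\in e^{s}(p'+Z)+Z$ for some $|s|\le L$. Every point of $U(p,L)$ therefore lies in $e^{s'}p'+5Z$ for some $s'\in[-2L,L]$. As $|e^{s'}-1|\le2L$, we get $U(p,L)\subset U^*(p')$. Consequently

$$\sum_{p'}P(p')\mathbf 1_{U^*(p')}>\frac{\delta L}{2h}\quad\text{on }\Omega_L .$$

Integrating this inequality proves (A.9).

*The size of the kernels.* We have $D[e^{-s}\psi_p(e^sx)]=e^{ns}(D\psi_p)(e^sx)$. If $h<L(p)=L\le1$, minimality gives $\pi(p,L)\ge\pi(p,L/2)>\delta L/(2h)$, so $U(p,L)\subset\Omega_L$. By Lemma 4(b) and (A.7),

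$$|D\chi_p|\le C|Z|^{-1}\mathbf 1_{\Omega_L}.$$

If $L(p)=\infty$, then $U(p,1)\subset\Omega_1$. Splitting $[0,\Lambda]$ into unit intervals gives, in the same way,

$$|D\chi_p(x)|\le C|Z|^{-1}\sum_{m=0}^{\Lambda-1}e^{nm}\mathbf 1_{\Omega_1}(e^mx).$$

Each term of this sum has integral $|\Omega_1|$. Both bounds depend on $p$ only through $L(p)$. By (A.9),

$$\int\max_p|D\chi_p|\le C\Lambda/\delta.\tag{A.10}$$

*Summing the pieces.* Lemma 2 gives

$$\tilde r(v,p)=\max_kp_k-\sum_{\rm pieces}\psi_p(v)+\sum_{\rm pieces}b_p(v).$$

Now (i) follows from (A.1) and $b_p\ge0$. Part (ii) follows from (A.1) and (A.8), and (iii) follows from (A.10). QED

**Proof of Theorem 1.** Fix a comparison sequence $q^t$. Obtain $\bar q^t\in\mathcal G$ by capping its prices at 1 and rounding them down. Capping leaves each customer's best utility unchanged, and rounding raises each utility by at most $\delta$. So

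$$r_{2\delta}(v,\bar q^t)\ge r(v,q^t)-\delta .$$

Write $\mathbb E_t$ for expectation given the history before period $t$. By (2.1), $\mathbb E_t\hat R_t(p)=\int\tilde r(v,p)\,d\mu_t(v)$. Lemma 3(i) therefore gives

$$\mathbb E_t\hat R_t(\bar q^t)\ge R_t(q^t)-\delta.\tag{A.11}$$

Step 2 is taken with probability $1-\delta$, and profits lie in $[0,1]$. So Lemma 1 and Lemma 3(ii) give

$$\mathbb E_t\sum_pP_t(p)\hat R_t(p)\le\mathbb E_tR_t(p^t)+C\delta\Lambda^{n+1}.\tag{A.12}$$

We have $|K_p|\le BQ_t$ and $|Y_t-m(x)|\le27$. Hence $\eta|\hat R_t(p)|\le1$ and $\mathbb E_t\hat R_t(p)^2\le CB^2/\delta$. Using $e^y\le1+y+y^2$ for $|y|\le1$, the update implies, for every $q\in\mathcal G$,

$$\log\frac{P_{t+1}(q)}{P_t(q)}\ge\eta\hat R_t(q)-\sum_pP_t(p)\bigl(\eta\hat R_t(p)+\eta^2\hat R_t(p)^2\bigr)-\frac2T .$$

All weights lie between $1/(T\,\#\mathcal G)$ and 1. Sum this inequality over each phase with $q=\bar q^t$, take expectations, and use (A.11) and (A.12). This gives

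$$\operatorname{Reg}(T,S)\le\frac{S\log(T\,\#\mathcal G)+2}{\eta}+\frac{C\eta TB^2}{\delta}+CT\delta\Lambda^{n+1}.$$

Here $\Lambda$ and $\log\#\mathcal G$ are at most $C\log T$. Also $1/\eta\le C\Lambda^{n+1}\delta^{-4}$ and $S\le4^5T\delta^5$. Each of the three terms is thus at most $CT\delta(\log T)^{n+2}$. QED

**Proof of Corollary 2.** Restart the algorithm, with horizon $T'=\lceil\sigma^{-5/6}\rceil$ and $S=1$, every $T'$ periods. In a given block, choose a period $t$ and $p\in[0,1]^n$ such that $R_t(p)$ is within $\sigma$ of the highest profit attainable in any period of the block.

If $\|v-v'\|\le T'\sigma$, then $r_{2T'\sigma}(v',p)\ge r(v,p)$. By Lemma 1, the schedule $N_{2T'\sigma}(p)$ earns at least $R_t(p)-4nT'\sigma$ in every period of the block. By Theorem 1, the loss per block is at most

$$CT'\bigl(T'\sigma+(T')^{-1/5}\log^{n+2}T'\bigr).$$

An incomplete last block can be padded with customers of type $0$. There are at most $3T/T'$ blocks, and the claim follows. QED

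**Proof of Lemma 5.** Put $y_{n+1}=0$ and $a=\bar a+\tau y$ for $\tau\in[-1,1]$. The slopes

$$\theta_k(\tau)=\min_{i\le k}\,\max_{j>k}\frac{p_i-p_j}{a_i-a_j}$$

are continuous in $\tau$. Which points are vertices of the envelope is determined by the signs of finitely many affine functions of $\tau$. The set of vertices is therefore locally constant outside a finite set of values of $\tau$.

Away from these values, an edge of width $\Delta$ and slope $\theta$ has constant height $\Delta\theta$. Thus $\dot\theta=-\theta\dot\Delta/\Delta$, and $|\dot\theta_k|\le Cw\theta_k$. The edge contributes $\Delta f(\theta)$ to (A.2), with derivative $\dot\Delta\,(f(\theta)-\theta f'(\theta))$. Hence

$$\frac{d}{d\tau}\Pi(a,p)=\sum_k(y_k-y_{k+1})\bigl(f(\theta_k)-\theta_kf'(\theta_k)\bigr).$$

The right-hand side is continuous at the exceptional values too. So the first derivative has no jumps, and between the exceptional values

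$$\Bigl|\frac{d^2}{d\tau^2}\Pi(a,p)\Bigr|\le Cw^2\sum_k\theta_k(\tau)^2\,|f''(\theta_k(\tau))|.$$

Since $|\dot\theta_k|\le Cw\theta_k$, the numbers $\theta_k(\tau)$ and $\theta_k(0)$ agree up to a factor $e^{Cw}$. A nonzero term of the sum has $\theta_k(\tau)\le\frac34$. It therefore has $\theta_k(0)\le1$ and $|\theta_k(\tau)-\theta_k(0)|\le Cw$.

For such a term, (A.4) gives $\theta_k(\tau)^2\le C\Pi_b(p)$. By (A.2) and (A.3), $\gamma(p)\ge\frac{16}nd(\theta_k(0))^4$. Thus

$$|f''(\theta_k(\tau))|\le C\bigl(d(\theta_k(0))+w\bigr)^2\le C\bigl(\sqrt{\gamma(p)}+w^2\bigr).$$

Taylor's formula at $\tau=0$ now gives the lemma, since the linear terms for $\tau=\pm1$ cancel. QED

**Proof of Lemma 6.** Let $a^*=z/z_1$. Take $y$ uniform on the $(n-1)$-dimensional cube $\{y:y_1=0,\ \|\bar a+y-a^*\|\le\ell\}$. Let $\nu'$ be the law of $s(\bar a\pm y)$, where the level $s$, the vector $y$ and the uniformly random sign are independent.

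By (A.2), the profit $\Pi'$ of $\nu'$ is at most $\frac1{16}$. Averaging Lemma 5 over $y$ gives

$$|\Pi'-\Pi_0|\le C(w^2\sqrt\gamma+w^4)\Pi_b .$$

For $p\in\mathcal C_z$ and any profile $a$, every chord slope $(p_i-p_j)/(a_i-a_j)$ is within $Cw$ of $z_1$, and so lies in $[\frac14,\frac12]$. Thus $\Pi'=\frac1{16}$ and $\Pi_b=\frac14$ on $\mathcal C_z$.

Every $v\in\mathcal C_z$ has $v_1\in[\frac14,\frac12]$ and $\|v/v_1-a^*\|\le\ell$. The map $(s,a_2,\dots,a_n)\mapsto sa$ has Jacobian $s^{n-1}\le1$. So $\nu'$ has density at least $\frac18(2\ell)^{1-n}$ on $\mathcal C_z$.

Fix a smooth $W_0$ supported in $[-\frac18,\frac18]^n$ with $\nabla W_0(0)=(-1,0,\dots,0)$. Define

$$W(x)=\kappa\ell^2W_0\Bigl(\frac{x-z}\ell\Bigr),\qquad d\nu_z=d\nu'+(-1)^{n+1}DW(v)\,dv .$$

The added density is supported in $\mathcal C_z$, has integral zero, and is bounded in absolute value by $C\kappa\ell^{1-n}$. For a small enough $\kappa$, the measure $\nu_z$ is therefore a probability measure on non-increasing valuations.

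Apply the first identity of Lemma 2 to $\chi(x)=W(-x)$ at the point $-p$. This gives

$$\int u(v-p)\,d(\nu_z-\nu')(v)=W(p).$$

For almost every $v$ we have $r(v,p)=-p\cdot\nabla_pu(v-p)$. Hence

$$\Pi_z(p)=\Pi'(p)-p\cdot\nabla W(p).$$

The correction $-p\cdot\nabla W(p)$ vanishes outside $\mathcal C_z$, is at most $C\ell$ in absolute value, and equals $\kappa\ell z_1$ at $p=z$. This proves (a)–(c). QED

**Proof of Theorem 2.** First let $S=1$. Choose

$$w=T^{-\frac{n+1}{5n+7}},\qquad\ell=c_1T^{-\frac{n+3}{5n+7}},$$

where $c_1>0$ is a small constant. For large $T$, both $w$ and $\ell/w$ are small, $M\ge16$, and

$$T\ell=c_1T^{\alpha_n},\qquad w^4T\ell=c_1,\qquad T\ell^2/M\le Cc_1^{n+2},\qquad Tw^8=o(1).\tag{A.13}$$

*The markets.* With probability $\frac12$ let $\nu=\nu_0$. Otherwise let $\nu=\nu_z$ for a uniformly random $z\in\mathcal Z$. Fix a smooth $\omega\ge0$ supported in $[0,1]$ with $\int\omega^2=1$. Draw $\xi_1,\dots,\xi_T$ independently with density $\omega^2$, and put

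$$\mu_t=\tfrac12\nu+\tfrac12\xi_t\,\nu_b+\tfrac12(1-\xi_t)\,(\text{unit mass at }v=0).$$

The observed profit is $\frac12\Pi_\nu(p^t)+\frac12\xi_t\Pi_b(p^t)$, where $\Pi_\nu$ is the profit of $\nu$.

It suffices to bound the average regret of a deterministic algorithm. Given $\nu$, define the *loss* of a schedule as the supremum of the expected profit minus the expected profit of that schedule. Losses are nonnegative. Since $\xi_t$ is independent of $p^t$, the expected regret is at least the expected sum of the losses.

*One observation.* The affinity of two laws with densities $f_1,f_2$ is $\int\sqrt{f_1f_2}$. If $\Pi_b(p)=0$, the observation at $p$ has the same law under $\nu_0$ and $\nu_z$, by Lemma 6(c). Otherwise, after rescaling, the two laws are translates of $\omega^2$ at distance $\Delta=|\Pi_z(p)-\Pi_0(p)|/\Pi_b(p)$. Their affinity is at least $1-\frac12\Delta^2\int(\omega')^2$. In both cases it is at least $1-H_z(p)$, where

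$$H_z(p)=C\bigl(w^4\gamma(p)+w^8+\ell^2\mathbf 1_{\mathcal C_z}(p)\bigr).$$

*The two alternatives.* Let $X=\sum_t\gamma(p^t)$, and let $X_z$ count the periods with $p^t\in\mathcal C_z$. Subscripts $0$ and $z$ on probabilities and expectations indicate the value of $\nu$.

(a) Suppose $\mathbb E_0X\ge T\ell$. The schedule $0.4\bar a$ maximizes both $\Pi_0$ and $\Pi_b$. Under $\nu_0$ the loss of $p$ is thus at least $\gamma(p)/2$, and the regret is at least $T\ell/2$.

(b) Suppose $\mathbb E_0X<T\ell$. The cubes are disjoint, so at least half of the $z\in\mathcal Z$ have $\mathbb E_0X_z\le2T/M$. Fix such a $z$. By Markov's inequality, the event

$$\mathcal E=\{X\le4T\ell,\ X_z\le8T/M\}$$

has $\Pr_0(\mathcal E)\ge\frac12$. By (A.13), for small $c_1$ and large $T$ we have $\sum_tH_z(p^t)\le\frac1{32}$ on $\mathcal E$.

Stop the algorithm just before it posts a schedule that would take the running sum of $H_z$ above $\frac1{32}$. After any history with unused budget $b$, the remaining observations have laws under $\nu_0$ and $\nu_z$ with affinity at least $1-b$. This follows by backward induction, because

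$$(1-H)\bigl(1-(b-H)\bigr)\ge1-b\qquad(0\le H\le b).$$

The stopped histories thus have affinity at least $\frac{31}{32}$. Their total variation distance is at most $\sqrt{1-(31/32)^2}<\frac14$.

No early stop occurs on $\mathcal E$, so this event is determined by the stopped history. Hence $\Pr_z(\mathcal E)\ge\frac14$. On $\mathcal E$, at least $T/2$ posted schedules lie outside $\mathcal C_z$. By Lemma 6(a), (b) and $\Pi_b\le\frac14$, each has loss at least $\kappa\ell/8$. The regret under $\nu_z$ is therefore at least $\kappa T\ell/64$.

In both cases the regret, averaged over $\nu$, is at least $cT^{\alpha_n}$.

*General $S$.* Use independent copies of this random market on $S$ blocks of length $\lfloor T/S\rfloor$, with only type $0$ in any remaining periods. Conditional on the earlier blocks, the bound above applies to each block. The comparison sequence may use a different schedule in each block, so the average regret is at least $cS\lfloor T/S\rfloor^{\alpha_n}$. This also holds for randomized algorithms, by conditioning on their random choices. For each algorithm, some fixed sequence of populations attains at least this average. QED

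## References

1. M. Armstrong. Multiproduct nonlinear pricing. *Econometrica*, 64(1):51–75, 1996.
2. P. Auer, N. Cesa-Bianchi, Y. Freund, and R.E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.
3. M.-F. Balcan and H. Beyhaghi. New guarantees for learning revenue maximizing menus of lotteries and two-part tariffs. arXiv:2302.11700, 2023.
4. D.D.B. van Bragt, D.J.A. Somefun, E. Kutschinski, and J.A. La Poutré. An algorithm for on-line price discrimination. Report SEN-R0213, CWI, Amsterdam, 2002.
5. S. Bubeck, R. Eldan, and Y.T. Lee. Kernel-based methods for bandit convex optimization. *Journal of the ACM*, 68(4), 2021.
6. M. Castiglioni, A. Lunghi, and A. Marchesi. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868, 2026.
7. S. Chawla, J.D. Hartline, and R. Kleinberg. Algorithmic pricing via virtual valuations. In *Proceedings of the 8th ACM Conference on Electronic Commerce*, 2007.
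8. M. Fosgerau, D. McFadden, and M. Bierlaire. Choice probability generating functions. NBER Working Paper 17970, 2012.
9. M. Herbster and M.K. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.
10. L.J. Hong, C. Li, and J. Luo. Finite-time regret analysis of Kiefer–Wolfowitz stochastic approximation algorithm and nonparametric multi-product dynamic pricing with unknown demand. *Naval Research Logistics*, 67, 2020.
11. R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *Proceedings of the 44th IEEE Symposium on Foundations of Computer Science*, 2003.
12. R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. In *Proceedings of the 40th ACM Symposium on Theory of Computing*, pages 681–690, 2008.
13. I. Molchanov and M. Schmutz. Multiasset derivatives and joint distributions of asset prices. In *Inspired by Finance*. Springer, 2014.
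14. X. Yang, F. Xu, J.-Q. Hu, and J. Hu. Nonparametric learning and earning with one-point feedback under nonstationarity. arXiv:2605.21263, 2026.
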